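\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Oset}{\mathrm{O}}

\begin{document}

\title{The exact order of the Bernstein--von Mises error\\ for Tukey's biweight model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear regression, Tukey's biweight loss yields a generalized posterior distribution that resists outliers but is in general not log-concave. Gagnon and Desgagn\'e (2024) established a Bernstein--von Mises result for it in fixed dimension, under moment conditions and an assumption on the global shape of the empirical loss. In this paper, the order of the approximation error is determined in finite samples, for deterministic designs of any dimension. Let $h_1,\dots,h_n$ be the leverages. For a weakly informative prior, and provided that every group of about $\log^2 n$ observations has small total leverage, the total variation error is of order $\min\{1,(\sum_i h_i^2)^{1/2}\}$. The upper bound holds for the approximation centred at the posterior mode. The lower bound holds for every centre. Both allow the scale to be estimated, and neither requires moments of the errors or an assumption on the shape of the empirical loss. In this setting, the Bernstein--von Mises property is therefore equivalent to $\sum_i h_i^2\to0$. It is also shown that the approximation can withstand a positive proportion of outliers located at a finite distance.
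\end{abstract}

\section{Introduction}

\subsection{Context}

Consider observations $y_1,\dots,y_n\in\re$ of a dependent variable, together with vectors of explanatory variables $\bx_1,\dots,\bx_n\in\re^p$ that form the rows of a matrix $\bX$ of rank $p$. Suppose that a linear regression is to be fitted and that some data points may be outliers. A standard protection is the biweight loss of Beaton and Tukey (1974),
\[
 \varrho(t)=1-\{1-(t/k)^2\}^3 \quad\text{if } |t|\le k,\qquad \varrho(t)=1\quad\text{if } |t|>k,
\]
where $k>0$. In the generalized Bayesian framework (Bissiri et al., 2016; Jewson and Rossell, 2022), a proper prior density $\pi$, a tempering parameter $w>0$ and a scale $\sigma>0$ lead to the posterior density
\begin{equation}\label{eq:post}
 \pi_\sigma(\bbeta)\propto\pi(\bbeta)\exp\Big\{-w\sum_{i=1}^n\varrho\Big(\frac{y_i-\bx_i^T\bbeta}{\sigma}\Big)\Big\},\qquad\bbeta\in\re^p .
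\end{equation}

Gagnon and Desgagn\'e (2024) study \eqref{eq:post} with $\sigma$ replaced by a robust estimate. Their Theorem 1 describes the rejection of outliers that move to infinity. Their Theorem 2 is a Bernstein--von Mises result, which they use to choose $w$ so that the posterior covariance matches that of the normal model. It is a limit result for fixed $p$ and independent and identically distributed (IID) continuous covariates. It requires third moments of the covariates and a first moment of the errors. It also assumes that the empirical loss stays away from its minimum outside a large ball. Our objective is to find out for which designs the normal approximation is valid, and how accurate it is.

\subsection{Normal approximations under a bounded loss}

In fixed dimension, general Bernstein--von Mises results for posteriors based on a loss are given by Miller (2021) and Marusic et al.\ (2025). Fujisawa et al.\ (2026) obtain one for a robust posterior based on the H\"older divergence. For non-convex losses, these results take as an input either a separation of the risk or the concentration of the posterior.

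Linear models of growing dimension were considered by Ghosal (1999). Recent bounds for normal approximations are of order $p/\sqrt n$ times a coefficient that depends on the model and possibly on $p$. Kasprzak et al.\ (2025) obtain such a bound under a separation condition, and Katsevich (2025) under convexity or a growth condition. Katsevich (2023) shows that this order cannot in general be improved for the Laplace approximation, using logistic regression with a Gaussian design. Skewed approximations converge faster, under a condition on the posterior tails (Peiretti and Kasprzak, 2026).

On the frequentist side, conditions on the design have been expressed through the leverages
\[
 h_i=\bx_i^T(\bX^T\bX)^{-1}\bx_i
\]
since the work of Huber (1973) and Yohai and Maronna (1979) on convex losses. For bounded losses in growing dimension, Smucler (2016) uses conditions under which a fixed fraction of the sample identifies all the coefficients. Mei et al.\ (2018) use sub-Gaussian covariates and a bounded parameter set.

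The main contribution of this paper is Theorem~\ref{thm:main}. It shows that the approximation error for \eqref{eq:post} is bounded above and below by constant multiples of $\min\{1,\eta\}$, where
\[
 \eta=\Big(\sum_{i=1}^n h_i^2\Big)^{1/2}.
\]
The constants do not depend on $n$, $p$ or $\bX$, and the lower bound holds for each admissible design. To our knowledge, such a characterization is new. The main difficulty is that the loss is bounded, so that a direction informed by few observations can carry shallow modes far from the truth. We prove that these modes have negligible mass.

Two complements are provided. Theorem~\ref{thm:out} extends the approximation to contaminated samples. Theorem~\ref{thm:as} recovers the almost sure conclusions of Gagnon and Desgagn\'e (2024) under weaker assumptions.

\subsection{First example}

In a one-way layout with group sizes $n_1,\dots,n_p$, we have $\eta^2=\sum_j 1/n_j$. Suppose that the group means are bounded, that a unit-information prior is used and that $\min_j n_j/\log^2n\to\infty$. Our results show that the normal approximation is asymptotically exact if and only if $\sum_j1/n_j\to0$.

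For equal groups, this means $p^2/n\to0$. Very unequal groups are also covered. Take one group of size $\log^3n$ and divide the other observations equally among $n^{1/3}$ groups. The error is then of order $\log^{-3/2}n$, although $p\max_ih_i\to\infty$ and a vanishing fraction of the sample determines each coefficient.

\section{Tukey's biweight model under a general design}\label{sec:results}

We introduce the assumptions in Section~\ref{sec:frame}, treat outliers in Section~\ref{sec:rob} and state the main result in Section~\ref{sec:main}. Random covariates are considered in Section~\ref{sec:iid}. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Framework}\label{sec:frame}

Let $n\ge2$, let $\bX$ be deterministic, and let $y_i=\bx_i^T\bbeta_0+\eps_i$, where the errors are IID with density $f_0$. The true scale is absorbed in $f_0$. The working scale $\sigma$ ranges over a compact interval $\cI\subset(0,\infty)$. Our results hold simultaneously in $\sigma$, so an estimate computed from the same data may be plugged in.

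\begin{Assumption}\label{ass:err}
The density $f_0$ is even, and it is strictly decreasing on $(0,\infty)$.
\end{Assumption}

Cauchy errors and discontinuous densities are allowed. We next ask that the prior be no more informative than a bounded number of observations. Write $\mathrm{e}^{-V}$ for the prior density of $u=(\bX^T\bX)^{1/2}(\bbeta-\bbeta_0)$, and let
\[
 B=V(0)-\inf V=\log\{\sup\pi/\pi(\bbeta_0)\}.
\]
We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{Assumption}\label{ass:prior}
For a constant $K\ge1$, the function $V$ is twice continuously differentiable with $\|\nabla^2V\|\le K/n$ everywhere, $B\le Kp^2$, and the prior probability of $\{\|u\|>n^K\}$ is at most $\mathrm{e}^{-n^2}$.
\end{Assumption}

The unit-information prior $\mathcal N(\boldsymbol\mu,n(\bX^T\bX)^{-1})$ satisfies this assumption for every design, with bounded $B$, as soon as $\|\bX(\bbeta_0-\boldsymbol\mu)\|^2=O(n)$. The prior $\mathcal N(\boldsymbol\mu,I)$ satisfies it if $\|\bbeta_0-\boldsymbol\mu\|=O(p)$ and the eigenvalues of $\bX^T\bX/n$ lie between a positive constant and a power of $n$. In both cases the covariance may be multiplied by any fixed number.

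From now on, $c$ and $C$ denote positive constants that depend only on $(f_0,k,w,\cI,K)$. Their values may change from line to line.

\subsection{Robustness in finite samples}\label{sec:rob}

Suppose that points $(\bx_j,y_j)$, $j\in\Oset$, are added to the $n$ observations. They may be chosen after seeing the data. Let $\pi^\Oset_\sigma$ be the posterior based on the enlarged sample. We measure how far the added points are by
\[
 \mathrm{sep}(\Oset)=\inf\Big\{\sum_{i=1}^n\min\{(\bx_i^T(\bbeta-\bbeta_0))^2,1\}:\ |y_j-\bx_j^T\bbeta|<k\max\cI\ \text{ for some }j\in\Oset\Big\}.
\]
This is the smallest disturbance of the fitted values that gives a positive weight to an outlier. We write $\TV$ for the total variation distance.

\begin{Theorem}\label{thm:out}
Under Assumptions \ref{ass:err} and \ref{ass:prior}, the following holds with probability at least $1-1/n$. For all $\sigma\in\cI$ and all $\Oset$ with $|\Oset|\le n$ and $\mathrm{sep}(\Oset)\ge C(|\Oset|+B+p\log n)$,
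\[
 \TV(\pi_\sigma^\Oset,\pi_\sigma)\le C/n .
\]
\end{Theorem}

When $\mathrm{sep}(\Oset)$ is of order $n$ and $B+p\log n=o(n)$, a positive proportion of outliers is allowed. This complements Theorem 1 of Gagnon and Desgagn\'e (2024), in which $n$ is fixed and the outliers diverge. Related results in fixed dimension, with growing samples and diverging outliers, are given by Klooster and Nielsen (2025) for M-estimators and by Han et al.\ (2026) for Bayesian quantile regression.

\subsection{Characterization of the approximation error}\label{sec:main}

Let $a_\sigma=w\sigma^{-2}\E[\varrho''(\eps_1/\sigma)]$, which is positive by Lemma~\ref{lem:risk}. For a centre $\bb\in\re^p$, define
\[
 \Delta_\sigma(\bb)=\TV\big(\pi_\sigma,\ \mathcal N(\bb,(a_\sigma\bX^T\bX)^{-1})\big).
\]
The covariance is the fixed-design version of that in Gagnon and Desgagn\'e (2024). Their calibration chooses $w$ so that $a_\sigma=\sigma^{-2}$ at the true scale.

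Put $s_0=\lceil B+\log^2n\rceil$ and let $\omega$ be the sum of the $s_0$ largest leverages (of all of them if $s_0>n$).

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{ass:err} and \ref{ass:prior}, there are constants $c$ and $C$ such that the following statements hold for all $n$, $p$ and $\bX$ with $\omega\le c$.
\begin{description}
\item[(a)] For every $t>0$, with probability at least $1-C/t^2$,
\[
 \Delta_\sigma(\hat\bbeta_\sigma)\le t\eta\quad\text{for all $\sigma\in\cI$ and every global maximizer $\hat\bbeta_\sigma$ of $\pi_\sigma$}.
\]
\item[(b)] For every $\bar\sigma\in\cI$, with probability at least $c$,
\[
 \Delta_\sigma(\bb)\ge c\min\{1,\eta\}\quad\text{for all $\bb\in\re^p$ and all $\sigma\in\cI$ with $|\sigma-\bar\sigma|\le c$}.
\]
\end{description}
\end{Theorem}

For each $\sigma$, the expected error is thus of exact order $\min\{1,\eta\}$. Result (b) shows that no other estimator improves on the mode by more than a constant factor. The proof of Result (a) also covers centring at the M-estimator, taken as the root of the estimating equation whose fitted values are uniformly close to the true ones. Since $1/n\le\eta/\sqrt n$, the error in Theorem~\ref{thm:out} is of smaller order, so both bounds extend to $\pi^\Oset_\sigma$ with the same normal approximations.

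Taking $\cI=[\bar\sigma/2,2\bar\sigma]$ gives the following equivalence.

\begin{Corollary}\label{cor}
Consider a sequence of models satisfying Assumptions \ref{ass:err} and \ref{ass:prior} with fixed $(f_0,k,w,K)$ and with $\omega\to0$. Let $\hat\sigma_n\to\bar\sigma\in(0,\infty)$ in probability. There exist random centres $\bb_n$ with $\Delta_{\hat\sigma_n}(\bb_n)\to0$ in probability if and only if $\sum_ih_i^2\to0$. In that case, the posterior mode is such a centre.
\end{Corollary}

For a balanced design, meaning that $\max_ih_i=O(p/n)$, the quantity $\eta$ is of order $p/\sqrt n$. If $B$ is bounded, Corollary~\ref{cor} then applies whenever $p=o(n/\log^2n)$, and the criterion is $p^2=o(n)$.

\begin{Remark}\label{rem}
A restriction on $\omega$ is unavoidable. Take $p=1$ and $\bx_i=\mathbf 1(i\le n_1)$ with $n_1=\lfloor\log n/(4w)\rfloor$, and give $u$ the prior $\mathcal N(0,n)$. The posterior density of $u$ is at most $\mathrm{e}^{wn_1}/\sqrt n\le n^{-1/4}$. Hence $\inf_\bb\Delta_\sigma(\bb)\to1$, while $\eta^2=1/n_1\to0$. The $s$ largest leverages add up to at most $s/n_1$, so $\log^2n$ cannot be replaced by $o(\log n)$ in the definition of $s_0$.
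\end{Remark}

We briefly describe the proof. A posterior draw is split into two parts. The first is a linear function of the gradient of the log posterior, and it has little effect on each fitted value. The second nearly solves a stationarity equation. If the second part is large, we show that it lies close to one of a small number of vectors, and that subtracting this vector multiplies the posterior density by an exponentially large factor. Since translations preserve volume, such draws are improbable. This comparison of energy and entropy is in the spirit of the Peierls argument in statistical physics. It avoids any estimate of the normalizing constant, which could cost a factor exponential in $p$.

Once the posterior is localized, we use a logarithmic Sobolev inequality as in Kasprzak et al.\ (2025) and Katsevich (2025). For the lower bound, we test the log density ratio against Hermite polynomials, which also play a central role in Katsevich (2023).

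\subsection{Random covariates in fixed dimension}\label{sec:iid}

The next result uses classical arguments. We include it so that every case of Theorem 2 in Gagnon and Desgagn\'e (2024) is covered, including heavy-tailed priors and almost sure convergence.

\begin{Theorem}\label{thm:as}
Let $p$ be fixed and let Assumption \ref{ass:err} hold. Suppose that the $\bx_i$ are IID and independent of the errors, and that $\E[\bx_1\bx_1^T]$ is finite and invertible. Let $\pi$ be a fixed prior density that is continuous and positive at $\bbeta_0$, and let $\hat\sigma_n\to\bar\sigma\in(0,\infty)$ almost surely. Put
\[
 L_n(\bbeta)=w\sum_{i=1}^n\varrho\Big(\frac{y_i-\bx_i^T\bbeta}{\hat\sigma_n}\Big),\qquad \mathbf H_0=a_{\bar\sigma}\E[\bx_1\bx_1^T].
\]
Then, almost surely,
\begin{description}
\item[(a)] $L_n$ eventually has a unique global minimizer $\hat\bbeta_n$, and $\hat\bbeta_n\to\bbeta_0$;
\item[(b)] $\int\pi(\bbeta)\mathrm{e}^{-L_n(\bbeta)}\,\mathrm d\bbeta\sim\mathrm{e}^{-L_n(\hat\bbeta_n)}\pi(\bbeta_0)(2\pi/n)^{p/2}\det(\mathbf H_0)^{-1/2}$;
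\item[(c)] $\TV(\pi_{\hat\sigma_n},\mathcal N(\hat\bbeta_n,(n\mathbf H_0)^{-1}))\to0$.
\end{description}
\end{Theorem}

The only moments required are those needed to define $\mathbf H_0$. Categorical covariates are allowed, and the separation of the empirical loss is proved rather than assumed.

\section{Second example: Two-way tables}

Additive models with row and column effects are used in claims reserving, as in Section 4 of Gagnon and Desgagn\'e (2024). Consider such a model for a complete $N\times N$ table with $\nu$ observations per cell, bounded cell means and the unit-information prior. Then $p=2N-1$, $n=\nu N^2$ and every leverage equals $p/n$. Therefore $\omega\to0$ as $n\to\infty$, and
\[
 \eta^2=\frac{(2N-1)^2}{\nu N^2}\in[1/\nu,\,4/\nu].
\]
The error is of order $\nu^{-1/2}$ whatever the size of the table. With one observation per cell, each effect is informed by $N$ observations and all leverages vanish. Yet the joint posterior does not approach the calibrated normal distribution, wherever the latter is centred.

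\section{Conclusion}

We determined the order of the Bernstein--von Mises error for Tukey's biweight model. It is given by the Euclidean norm of the vector of leverages, which can be computed before the responses are observed.

Some questions remain open. Remark~\ref{rem} leaves a gap between $\log n$ and $\log^2n$ in the condition on the largest leverages. Our finite-sample results require a light-tailed prior. Finally, the lower bound concerns the joint posterior and the covariance $(a_\sigma\bX^T\bX)^{-1}$ used for calibration. Approximations of low-dimensional marginals, or approximations based on the observed Hessian, may be valid for a wider class of designs.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beaton, A. E. and Tukey, J. W. (1974) The fitting of power series, meaning polynomials, illustrated on band-spectroscopic data. \emph{Technometrics}, 16, 147--185.

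Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016) A general framework for updating belief distributions. \emph{J. R. Statist. Soc. B}, 78, 1103--1130.

Boucheron, S., Lugosi, G. and Massart, P. (2013) \emph{Concentration Inequalities}. Oxford University Press.

Chewi, S., Kalavasis, A., Mehrotra, A. and Montasser, O. (2025) DDPM score matching and distribution learning. arXiv:2504.05161.

Fujisawa, M., Adachi, M. and Matsubara, T. (2026) Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.

Gagnon, P. and Desgagn\'e, A. (2024) Reconciling Bayesian and frequentist approaches to robustness against outliers. arXiv:2408.10478 (revised July 2026).

Ghosal, S. (1999) Asymptotic normality of posterior distributions in high-dimensional linear models. \emph{Bernoulli}, 5, 315--331.

Han, D., Kobayashi, G. and Sugasawa, S. (2026) Robust Bayesian quantile regression: targeted and calibrated posterior inference. arXiv:2608.25186.

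Huber, P. J. (1973) Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.}, 1, 799--821.

Jewson, J. and Rossell, D. (2022) General Bayesian loss function selection and the use of improper models. \emph{J. R. Statist. Soc. B}, 84, 1640--1665.

Kasprzak, M. J., Giordano, R. and Broderick, T. (2025) How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. \emph{J. Mach. Learn. Res.}, 26.

Katsevich, A. (2023) Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604.

Katsevich, A. (2025) Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. \emph{Inf. Inference}, 14. arXiv:2308.06899.

Klooster, J. and Nielsen, B. (2025) On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Ledoux, M. and Talagrand, M. (1991) \emph{Probability in Banach Spaces}. Springer.

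Marusic, J., Avella Medina, M. and Rush, C. (2025) A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.

Mei, S., Bai, Y. and Montanari, A. (2018) The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2747--2774.

Miller, J. W. (2021) Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.}, 22.

Peiretti, A. and Kasprzak, M. J. (2026) High-dimensional skew-symmetric Laplace approximations: sharper error bounds and a hyperbolic refinement. arXiv:2612.12017.

Smucler, E. (2016) Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.

Yohai, V. J. and Maronna, R. A. (1979) Asymptotic behavior of M-estimators for the linear model. \emph{Ann. Statist.}, 7, 258--268.\par}

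\appendix

\section{Proofs and auxiliary results}\label{sec:proofs}

After fixing notation, we prove Theorems \ref{thm:out}--\ref{thm:as} in order. The proofs rely on Lemmas \ref{lem:risk}--\ref{lem:hess}, which are established independently in Section~\ref{sec:aux}. The central step is Lemma~\ref{lem:remote}.

\subsection{Notation and elementary inequalities}

\paragraph{Design.} Let $z_i=(\bX^T\bX)^{-1/2}\bx_i$ and $H_{ij}=z_i^Tz_j$. Then $\sum_iz_iz_i^T=I$, $H_{ii}=\sum_jH_{ij}^2=h_i$ and $H_{ij}^2\le h_ih_j$. For real numbers $q_i$, it follows that
\begin{equation}\label{eq:contr}
 \Big\|\sum_iq_iz_i\Big\|^2\le\sum_iq_i^2,\qquad\Big\|\sum_iq_iz_iz_i^T\Big\|_F^2=\sum_{i,j}q_iq_jH_{ij}^2\le\sum_ih_iq_i^2 .
\end{equation}
Since $\sum_ih_i=p$, we have $p^2/n\le\eta^2$ and $1/n\le\max_ih_i\le\omega$. In particular, $n$ is large when $\omega$ is small. For $v\in\re^p$, define
\[
 d_i(v)=\min\{|z_i^Tv|,1\},\qquad D(v)=\sum_id_i(v)^2,\qquad|v|_4=\Big\{\sum_i(z_i^Tv)^4\Big\}^{1/4}.
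\]
The function $\sqrt D$ is subadditive, and both $\sqrt{D(v)}$ and $|v|_4$ are at most $\|v\|$. All leverages but the $s_0$ largest are at most $\omega/s_0$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:lev}
\begin{gathered}
 \sum_ih_id_i(v)^2\le\omega\min\{\|v\|^2,1+D(v)/s_0\},\qquad|v|_4^4\le\omega\|v\|^4,\\
 \sum_i(z_i^Tg)^2d_i(v)\le|g|_4^2\sqrt{D(v)}\qquad(g,v\in\re^p).
\end{gathered}
\end{equation}

\paragraph{Loss.} We usually omit $\sigma$ from the notation. Let $\rho=w\varrho(\cdot/\sigma)$ and $\psi=\rho'$, so that $a=\E\psi'(\eps_1)$. The functions $\rho$, $\psi$ and $\psi'$ are bounded, and they are Lipschitz jointly in their argument and in $\sigma\in\cI$. Put
\[
 L(u)=\sum_i\rho(\eps_i-z_i^Tu)\in[0,wn],\qquad\Phi=L+V .
\]
The posterior law of $u$ is $\Pi\propto\mathrm{e}^{-\Phi}$. It is at most $\mathrm{e}^{wn}$ times the prior, and $\|\nabla^2\Phi\|\le C$. The normal approximations are the laws $Q_m=\mathcal N(m,I/a)$.

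The variables $\alpha_i=\psi'(\eps_i)-a$ and $\gamma_i=\psi(\eps_i)/a$ are bounded and centred. Define
\[
 M=\sum_i\alpha_iz_iz_i^T,\qquad\tilde u=\sum_i\gamma_iz_i,\qquad
 G(u)=\nabla L(u)+a\tilde u=\sum_i\{\psi(\eps_i)-\psi(\eps_i-z_i^Tu)\}z_i .
\]
An increment of $\rho$, $\psi$ or $\psi'$ over a step $z_i^Tv$ is at most $Cd_i(v)$. Taylor's formula and \eqref{eq:contr} therefore give, for all $g,v\in\re^p$,
\begin{align}
 \|G(v)\|^2&\le CD(v),\label{eq:T1}\\
 \|G(v)-av-Mv\|^2&\le C\sum_i(z_i^Tv)^2d_i(v)^2\le C|v|_4^4,\label{eq:T2}\\
 \|G(g+v)-G(g)-G(v)\|^2&\le C\sum_i(z_i^Tg)^2d_i(v)^2,\label{eq:T3}\\
 |L(g+v)-L(g)-L(v)+L(0)-G(v)^Tg|&\le C\sum_i(z_i^Tg)^2d_i(v),\label{eq:T4}\\
 \|\nabla^2L(g+v)-\nabla^2L(g)\|_F^2&\le C\sum_ih_id_i(v)^2.\label{eq:T5}
\end{align}

\paragraph{Prior.} The bound on $\nabla^2V$ implies $\|\nabla V(u)\|^2\le2K\{V(u)-\inf V\}/n$. Applying this at $0$ and using Assumption~\ref{ass:prior}, we obtain
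\begin{equation}\label{eq:V}
 \|\nabla V(u)\|\le C\eta+\frac{K\|u\|}n,\quad V(u)-\inf V\le2B+\frac{K\|u\|^2}n,\quad\|\nabla^2V\|_F\le\frac{K\eta}{\sqrt n}\le K\sqrt\omega\,\eta .
\end{equation}
The ball of radius $n^K$ has prior mass at least $1/2$. With $\kappa_p$ the volume of the unit ball, we thus have
\begin{equation}\label{eq:sup}
 \kappa_p\sup\mathrm{e}^{-V}\ge n^{-Kp}/2 .
\end{equation}

\paragraph{Decomposition of a posterior draw.} Define
\[
 r(v)=|v|_4^2+\|Mv\|+\|v\|/\sqrt n,\qquad W=\eta+\sup_{\sigma\in\cI}\{\|M\|_F+r(\tilde u)\}.
\]
To each $u\in\re^p$ we associate
\[
 g=\tilde u+\nabla\Phi(u)/a,\qquad v=u-g .
\]
By construction, $G(u)=ag-\nabla V(u)$. By \eqref{eq:T2}, $\|G(g)-ag\|\le Cr(g)$. Hence \eqref{eq:T3} yields
\begin{equation}\label{eq:key}
 \|G(v)\|\le\|\nabla V(u)\|+Cr(g)+C\Big\{\sum_i(z_i^Tg)^2d_i(v)^2\Big\}^{1/2}.
\end{equation}
We call $u$ \emph{remote} if
\[
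 D(v)>\Lambda\{(1+\eta)^2s_0+r(g)^2\},
\]
where $\Lambda\ge2$ is a constant fixed in Lemma~\ref{lem:remote}. That lemma provides an event $\cE$ of probability at least $1-C/n$. On $\cE$, we have $\|M\|\le C\sqrt\omega$, the remote points have posterior mass at most $C/n$, and no global minimizer of $\Phi$ is remote.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:out}]
The $i$th term of $L(u)-L(0)$ is bounded by $Cd_i(u)$. By Lemma~\ref{lem:risk} and Hoeffding's lemma, for a small constant $\lambda>0$,
\[
 \E\exp[-\lambda\{L(u)-L(0)-c_0D(u)/2\}]\le\exp\{(-\lambda c_0/2+C\lambda^2)D(u)\}\le1 .
\]
Take a net of mesh $1/n$ in $\{\|u\|\le n^K\}\times\cI$, with at most $n^{Cp}$ points. The functions $L$ and $D$ are $Cn$-Lipschitz in $(u,\sigma)$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
 L(u)-L(0)\ge c_0D(u)/2-Cp\log n\quad\text{for all }\|u\|\le n^K,\ \sigma\in\cI .
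\]
On the ball $\{\|u\|\le1/n\}$ we have $L(u)\le L(0)+C$. By \eqref{eq:V} and \eqref{eq:sup}, this ball has prior mass at least $\exp(-2B-Cp\log n)$. Consequently, for all $t$,
\[
 \Pi(D\ge t)\le\exp(-c_0t/2+2B+Cp\log n)+\mathrm{e}^{wn-n^2}.
\]
Up to normalization, adding the outliers multiplies the posterior density by
\[
 \exp\Big[w\sum_{j\in\Oset}\{1-\varrho((y_j-\bx_j^T\bbeta)/\sigma)\}\Big].
\]
This factor lies in $[1,\mathrm{e}^{w|\Oset|}]$, and it equals $1$ when $D(u)<\mathrm{sep}(\Oset)$. The total variation distance is thus at most $\mathrm{e}^{w|\Oset|}\Pi\{D\ge\mathrm{sep}(\Oset)\}\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $m\in\re^p$, define
\begin{gather*}
 R_m(u)=\nabla\Phi(u)-a(u-m),\qquad J(m)^2=\int\|R_m\|^2\,\mathrm dQ_m,\\
 \bar R(m)=\int R_m\,\mathrm dQ_m,\qquad S(m)=\int\nabla^2\Phi\,\mathrm dQ_m-aI,\qquad\tau(m)^2=\|\bar R(m)\|^2+\|S(m)\|_F^2 .
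\end{gather*}

\emph{Result (a).} We show that $\Delta_\sigma(\hat\bbeta_\sigma)\le CW$ on $\cE$, for all $\sigma\in\cI$. This suffices. Indeed, $\E W^2\le C\eta^2$ by Lemma~\ref{lem:mom}, and $\Prob(\cE^{\mathsf c})\le C\eta^2\le C/t^2$ in the only nontrivial case $t\eta<1$.

Let $\cP=\{u:\max_i|z_i^Tu|\le2\delta\}$. On $\cP$, we have $\|\nabla^2L-aI-M\|\le C\delta$. Fix $\delta\in(0,1)$ so that, for small $\omega$ and on $\cE$, both $\nabla^2L$ and $\nabla^2\Phi$ are at least $aI/2$ throughout $\cP$. Since $\Delta_\sigma\le1$, we may assume that $W$ is below a small constant. In particular, $\eta\le W\le\delta^2$.

Suppose that $u$ is not remote and that $r(g)\le\delta^2$. Then $D(v)\le5\Lambda s_0$, and Lemma~\ref{lem:near} gives
\begin{equation}\label{eq:vsmall}
 \|v\|\le C\{\eta+r(g)\}.
\end{equation}
Thus $\max_i|z_i^Tu|\le|g|_4+\sqrt\omega\|v\|\le2\delta$ for small $\omega$, so that $u\in\cP$. Lemma~\ref{lem:mom}(b) and Markov's inequality now give
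\[
 \Pi(\cP^{\mathsf c})\le CW^2+C/n\le CW^2,\qquad Q_{\tilde u}(\cP^{\mathsf c})\le CW^2\le1/2 .
\]
Moreover, $R_{\tilde u}(u)=G(u)-au+\nabla V(u)$ has norm at most $C\{r(u)+\eta\}$, by \eqref{eq:T2} and \eqref{eq:V}. Hence $J(\tilde u)\le CW$ by Lemma~\ref{lem:mom}(b).

We use the following consequence of the logarithmic Sobolev and Pinsker inequalities (Katsevich, 2025, Lemma 2.11 of the arXiv version). If $\mu\propto\mathrm{e}^{-F_1}$ and $\nu\propto\mathrm{e}^{-F_2}$ are laws on a convex set on which $\nabla^2F_1\succeq\lambda I$, then
\[
 \TV(\mu,\nu)^2\le\frac1{4\lambda}\int\|\nabla(F_1-F_2)\|^2\,\mathrm d\nu .
\]
Applying it to $\Pi$ and $Q_{\tilde u}$ conditioned on $\cP$, we get
\[
 \TV(\Pi,Q_{\tilde u})\le\Pi(\cP^{\mathsf c})+Q_{\tilde u}(\cP^{\mathsf c})+CJ(\tilde u)\le CW .
\]
A global minimizer $\hat u$ of $\Phi$ is not remote and has $g=\tilde u$. By \eqref{eq:vsmall}, $\|\hat u-\tilde u\|\le CW$. Therefore $\TV(Q_{\hat u},Q_{\tilde u})\le CW$, which proves Result (a).

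For the M-estimator, note that $\cP$ contains the unit ball around $\tilde u$ and that $\|\nabla L(\tilde u)\|\le CW$ by \eqref{eq:T2}. By strong convexity, $L$ has exactly one critical point in $\cP$, and this point is within $CW$ of $\tilde u$.

\emph{Result (b).} By Lemmas \ref{lem:mom}, \ref{lem:remote} and \ref{lem:hess}, there is an event of probability at least $c_1/2$, contained in $\cE$, on which $W\le C\eta$ and
\begin{equation}\label{eq:Slow}
 \|S(\tilde u)\|_F\ge c_1\eta\quad\text{for all $\sigma\in\cI$ with }|\sigma-\bar\sigma|\le c_1 .
\end{equation}
We work on this event and fix such a $\sigma$ and any $m\in\re^p$. If $\tau(m)\ge c_1\eta/2$, Lemma~\ref{lem:gauss} gives $\TV(\Pi,Q_m)\ge c\min\{1,\eta\}$. It thus suffices to derive a contradiction from
\[
 \tau(m)<c_1\eta/2\qquad\text{and}\qquad\TV(\Pi,Q_m)\le1/4 .
\]

The first inequality and Lemma~\ref{lem:gauss} give $J(m)\le C\eta$. By Lemma~\ref{lem:mom}(b), the set of non-remote points with $r(g)\le C\eta$ has $\Pi$-mass at least $3/4$ if $C$ is large enough. Its $Q_m$-mass is then at least $1/2$. Since $Q_m\{\|R_m\|\le2J(m)\}\ge3/4$, there is a point $u$ with
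\[
 r(g)\le C\eta,\qquad D(v)\le C(1+\eta)^2s_0,\qquad\|R_m(u)\|\le C\eta .
\]
For this point, $\sum_ih_id_i(v)^2\le C\omega\eta^2$. When $\eta\ge1$, this follows directly from \eqref{eq:lev}. When $\eta<1$, Lemma~\ref{lem:near} gives $\|v\|\le C\eta$, and \eqref{eq:lev} applies again.

Now $m-\tilde u=v+R_m(u)/a$, so $\sum_ih_id_i(m-\tilde u)^2\le C\omega\eta^2$. Since $Q_m$ is a translate of $Q_{\tilde u}$, inequalities \eqref{eq:T5} and \eqref{eq:V} give $\|S(m)-S(\tilde u)\|_F\le C\sqrt\omega\,\eta$. For small $\omega$, \eqref{eq:Slow} then implies $\tau(m)\ge\|S(m)\|_F\ge c_1\eta/2$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
For $t\in(0,1)$, the set $\{(\bx,y):\varrho((y-\bx^T\bbeta)/\sigma)>t\}$ is a union of two half-spaces. Such sets form a Vapnik--Chervonenkis class and so obey a uniform strong law. Integrating over $t$ and using the Lipschitz property in $\sigma$, we obtain, almost surely,
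\[
 \sup_{\bbeta}\big|L_n(\bbeta)/n-\E\rho_{\bar\sigma}(y_1-\bx_1^T\bbeta)\big|\to0 .
\]
By Lemma~\ref{lem:risk}, the limit exceeds its value at $\bbeta_0$ by at least $c_0\E\min\{(\bx_1^T(\bbeta-\bbeta_0))^2,1\}$. This lower bound is continuous, positive for $\bbeta\ne\bbeta_0$, and nondecreasing along rays from $\bbeta_0$. Thus, for every $\delta>0$,
\begin{equation}\label{eq:sepas}
 \liminf_n\inf_{\|\bbeta-\bbeta_0\|\ge\delta}\{L_n(\bbeta)-L_n(\bbeta_0)\}/n>0 .
\end{equation}
For $\|\bbeta-\bbeta_0\|\le\delta$ and large $n$,
\[
 \Big\|\nabla^2L_n(\bbeta)-\sum_i\psi_{\bar\sigma}'(\eps_i)\bx_i\bx_i^T\Big\|\le C\sum_i\|\bx_i\|^2\big(\min\{1,\delta\|\bx_i\|\}+|\hat\sigma_n-\bar\sigma|\big).
\]
The strong law, for rational $\delta$, and dominated convergence give
\[
 \lim_{\delta\downarrow0}\limsup_n\sup_{\|\bbeta-\bbeta_0\|\le\delta}\|\nabla^2L_n(\bbeta)/n-\mathbf H_0\|=0 .
\]
Hence $\nabla^2L_n/n\succeq\mathbf H_0/2$ eventually holds on a fixed ball around $\bbeta_0$, which we choose so that $\pi$ is bounded on it. With \eqref{eq:sepas}, this proves Result (a).

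It also follows that, for each $\mathbf t\in\re^p$,
\[
 \pi(\hat\bbeta_n+\mathbf t/\sqrt n)\exp\{L_n(\hat\bbeta_n)-L_n(\hat\bbeta_n+\mathbf t/\sqrt n)\}\to\pi(\bbeta_0)\exp(-\mathbf t^T\mathbf H_0\mathbf t/2).
\]
When $\hat\bbeta_n+\mathbf t/\sqrt n$ lies in the ball, the left side is bounded by a multiple of $\exp(-\mathbf t^T\mathbf H_0\mathbf t/4)$. By \eqref{eq:sepas}, its integral over the other values of $\mathbf t$ is at most $n^{p/2}\mathrm{e}^{-\lambda n}$ for some $\lambda>0$. The convergence therefore holds in $L^1$, which proves Results (b) and (c).
\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

Assumption~\ref{ass:err} is in force throughout, and Assumption~\ref{ass:prior} from Lemma~\ref{lem:mom} onward. We write $\xi$ for a standard normal vector in $\re^p$, independent of the errors.

\begin{Lemma}\label{lem:risk}
There is $c_0>0$ such that, for all $\sigma\in\cI$ and $t\in\re$,
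\[
 a\ge c_0,\qquad\E\alpha_1^2\ge c_0,\qquad\E\{\rho(\eps_1-t)-\rho(\eps_1)\}\ge c_0\min\{t^2,1\}.
\]
\end{Lemma}

\begin{proof}
Up to a null set, $\{f_0>\lambda\}$ is an interval $(-b_\lambda,b_\lambda)$. Hence $a=2\int_0^\infty\psi(b_\lambda)\,\mathrm d\lambda$. This is positive because $b_\lambda\in(0,k\sigma)$ for an interval of values of $\lambda$. Also, $\E\alpha_1^2>0$ because $f_0>0$ and $\psi'$ is continuous and not constant. Both quantities are continuous in $\sigma$, so they are bounded below on $\cI$.

The function $t\mapsto\E\rho(\eps_1-t)$ is even. For $t>0$, its derivative is
\[
 \int_0^\infty\psi(y)\{f_0(y-t)-f_0(y+t)\}\,\mathrm dy\ge0 .
\]
Its second derivative is Lipschitz, uniformly in $\sigma$, and equals $a$ at $0$. This gives the last inequality for small $|t|$, and monotonicity extends it to all $t$.
\end{proof}

Part (b) of the next lemma is known; see, for instance, Chewi et al.\ (2025, Lemma 4).

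\begin{Lemma}\label{lem:trans}
Let $U$ have density proportional to $\mathrm{e}^{-F}$, where $F:\re^p\to\re$ is twice continuously differentiable, and let $e\in\re^p$.
\begin{description}
\item[(a)] $\Prob\{F(U)-F(U-e)\ge t\}\le\mathrm{e}^{-t}$ for all $t$.
\item[(b)] If $\|\nabla^2F\|\le A$ everywhere, then $\E\exp\{e^T\nabla F(U)\}\le\exp(A\|e\|^2/2)$.
\end{description}
\end{Lemma}

\begin{proof}
Translation invariance of Lebesgue measure gives $\E\exp\{F(U)-F(U-e)\}=1$. Part (a) is Markov's inequality. Part (b) follows from $F(u)-F(u-e)\ge e^T\nabla F(u)-A\|e\|^2/2$.
\end{proof}

\begin{Lemma}\label{lem:mom}\leavevmode
\begin{description}
\item[(a)] We have $\E W^2\le C\eta^2$ and, for each $\sigma$, $\E\|M\|_F^4\le C\eta^4$ and $\E(z_i^T\tilde u)^4\le Ch_i^2$. With suprema over $\sigma\in\cI$ such that $|\sigma-\bar\sigma|\le\delta$,
\[
 \E\sup\|M_\sigma-M_{\bar\sigma}\|_F^2\le C\delta^2\eta^2,\qquad\E\sup\{z_i^T(\tilde u_\sigma-\tilde u_{\bar\sigma})\}^2\le C\delta^2h_i .
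\]
\item[(b)] For every data set and every $\sigma\in\cI$, both $\int r(g)^2\,\Pi(\mathrm du)$ and $\int r(u)^2\,Q_{\tilde u}(\mathrm du)$ are at most $CW^2$.
\end{description}
\end{Lemma}

\begin{proof}
(a) Consider any independent pairs $(\alpha_i,\gamma_i)$ of centred variables bounded by $C$. Expanding the powers gives
\[
 \E\Big\|\sum_i\alpha_iz_iz_i^T\Big\|_F^4\le C\eta^4,\qquad\E\Big(\sum_jH_{ij}\gamma_j\Big)^4\le Ch_i^2,\qquad\E\Big\|\sum_i\gamma_iz_i\Big\|^2\le Cp\le Cn\eta^2 .
\]
Next consider $\sum_{i,j}\alpha_i\gamma_jH_{ij}z_i$. By \eqref{eq:contr}, its diagonal part has squared norm at most $C\eta^2$. Two off-diagonal terms are orthogonal in $L^2$ unless they involve the same unordered pair of indices. The off-diagonal part thus has mean squared norm at most
\[
 C\sum_{i,j}H_{ij}^2(h_i+|H_{ij}|)\le C\eta^2,
\]
where we used $|H_{ij}|\le(h_i+h_j)/2$.

These bounds apply to $M$, $\tilde u$ and $M\tilde u$. They also apply to their derivatives in $\sigma$, because the derivatives of $\alpha_i$ and $\gamma_i$ exist almost surely for each $\sigma$ and are bounded and centred. To conclude, bound the increment of each Lipschitz path in $\sigma$ by the integral of the norm of its derivative, and use Jensen's inequality.

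(b) Let $Y$ be either $g-\tilde u$ under $\Pi$ or $u-\tilde u$ under $Q_{\tilde u}$. By Lemma~\ref{lem:trans}(b), the fourth moment of $e^TY$ is at most $C\|e\|^4$ for every $e$. Take for $e$ the vectors $z_i$, the rows of $M$ and the coordinate vectors. The mean of $r(Y)^2$ is then at most $C(\eta^2+\|M\|_F^2+p/n)\le CW^2$. Finally, $r(\tilde u+Y)\le2r(\tilde u)+2r(Y)$.
\end{proof}

\begin{Lemma}\label{lem:cover}
Let $s\ge1$, $\theta\in(0,1/2]$ and $\mathcal V_s=\{v:D(v)\le2s,\ \|v\|\le3n^K\}$. There is a deterministic set $\mathcal N_s\subset\mathcal V_s$ with
\[
 \log|\mathcal N_s|\le C\theta^{-2}\eta\sqrt s\log n
\]
such that every $v\in\mathcal V_s$ has some $e\in\mathcal N_s$ with $|v-e|_4\le\theta s^{1/4}$ and $\|v-e\|\le4\sqrt s$.
\end{Lemma}

\begin{proof}
We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (Ledoux and Talagrand, 1991, Section 3.3). For any norm $|\cdot|$ on $\re^p$, it states that the Euclidean unit ball can be covered by $\exp\{C(\E|\xi|)^2/t^2\}$ balls of radius $t$ in that norm. For $|\cdot|_4$, we have $(\E|\xi|_4)^2\le(\E|\xi|_4^4)^{1/2}=\sqrt3\,\eta$.

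A difference $y$ of two points of $\mathcal V_s$ satisfies $D(y)\le8s$. Separating the indices according to whether $|z_i^Ty|\le1$ and using \eqref{eq:lev}, we get
\begin{equation}\label{eq:diam}
 \|y\|^2=\sum_i(z_i^Ty)^2\le D(y)+\sum_i(z_i^Ty)^2d_i(y)\le8s+\sqrt{8s}\,|y|_4^2 .
\end{equation}
Let $t\ge s^{1/4}$. A subset of $\mathcal V_s$ with $|\cdot|_4$-diameter at most $t$ thus has squared Euclidean diameter at most $11\sqrt s\,t^2$. It can therefore be partitioned into at most $\exp(C\theta^{-2}\eta\sqrt s)$ sets of $|\cdot|_4$-diameter at most $\theta t$.

Start from $\mathcal V_s$ with $t=\theta^{-j}s^{1/4}$, where $j\le C\log n$ is chosen so that $t\ge6n^K$. After $j+1$ successive partitions, all cells have $|\cdot|_4$-diameter at most $\theta s^{1/4}$. Choose one point in each cell. The Euclidean bound follows from \eqref{eq:diam}.
\end{proof}

\begin{Lemma}\label{lem:remote}
The constant $\Lambda$ can be chosen so that the following holds when $\omega\le c$. There is an event $\cE$ with $\Prob(\cE)\ge1-C/n$ on which, for all $\sigma\in\cI$,
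\[
 \|M\|\le C\sqrt\omega,\qquad\Pi(u\text{ is remote})\le C/n,
\]
and no global minimizer of $\Phi$ is remote. Global minimizers always exist.
\end{Lemma}

\begin{proof}
We choose a small $\theta$, then a large $\Lambda\ge2\theta^{-4}$, and finally a small bound on $\omega$. The constants $c$ and $C$ below do not depend on $\theta$ or $\Lambda$. Let $\mathcal S$ be the set of powers of two in $[\Lambda(1+\eta)^2s_0/2,\,n]$. Since $s_0\ge\log^2n$, Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:ent}
 \log|\mathcal N_s|+\log n\le C\theta^{-2}\Lambda^{-1/2}s,\qquad s\in\mathcal S .
\end{equation}
For $e\in\mathcal N_s$, define
\[
 e'=e-\E G(e)/a .
\]
This vector depends on $\sigma$ but not on the errors. By \eqref{eq:T1}, $\|e'-e\|\le C\sqrt s$. Hence $D(e')\le Cs$ and $\|G(e')\|\le C\sqrt s$.

\emph{Step 1: the event $\cE$.} Fix $\sigma$, $s\in\mathcal S$ and $e\in\mathcal N_s$. We claim that each of the inequalities
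\begin{equation}\label{eq:good}
 \|G(e)-\E G(e)\|\le\theta\sqrt s,\qquad L(e')-L(0)\ge c_0D(e')-\theta s,\qquad|G(e')^T\tilde u|\le\theta s
\end{equation}
fails with probability at most $2\exp(-c\theta^2s)$.

For the first, write $G(e)-\E G(e)=\sum_iq_iz_i$, where the $q_i$ are independent and centred, with $|q_i|\le Cd_i(e)$. The expected norm is at most $C\sqrt{\omega s}\le\theta\sqrt s/2$. By \eqref{eq:contr}, the norm is a convex $1$-Lipschitz function of $(q_i)$. Such a function of independent variables in $[-C,C]$ exceeds its mean by $t$ with probability at most $\exp\{-t^2/(8C^2)\}$ (Boucheron et al., 2013, Theorem 6.10).

The second follows from Lemma~\ref{lem:risk} and Hoeffding's inequality, because the $i$th summand is bounded by $Cd_i(e')$.

For the third, write $G(e')^T\tilde u=\sum_{i,j}q_iH_{ij}\gamma_j$, where now $q_i=\psi(\eps_i)-\psi(\eps_i-z_i^Te')$. The diagonal part is bounded by $C\eta\sqrt s\le\theta s/2$. For the off-diagonal part we use the standard decoupling argument. This part is four times the average of $\sum_{i\in A,\,j\notin A}q_iH_{ij}\gamma_j$ over all subsets $A$ of $\{1,\dots,n\}$. Given $(\eps_i)_{i\in A}$, the latter sum is a linear combination of the independent centred variables $(\gamma_j)_{j\notin A}$. Its squared coefficients add up to at most $\sum_iq_i^2\le Cs$, because $(H_{ij})$ is a projection. By Hoeffding's lemma and Jensen's inequality, the moment generating function of the off-diagonal part is at most $\exp(C\lambda^2s)$ at every $\lambda\in\re$. The claim follows.

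To bound $M$, we use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). If the $Y_i$ are independent centred symmetric $p\times p$ matrices and $Y_i^2\preceq A_i^2$ for fixed symmetric $A_i$, then
\[
 \Prob\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2p\exp\Big\{-\frac{t^2}{8\|\sum_iA_i^2\|}\Big\}.
\]
The terms with the $s_0$ largest leverages contribute at most $C\omega$ to $\|M\|$. For the other terms we may take $A_i^2=Ch_iz_iz_i^T$, and these add up to at most $(C\omega/s_0)I$. Thus $\|M\|\le C\sqrt\omega$ with probability at least $1-n^{-3}$.

Let $\cE$ be the event that this bound and \eqref{eq:good} hold for all $s\in\mathcal S$, all $e\in\mathcal N_s$ and all $\sigma$ in a grid of mesh $n^{-2}$. By \eqref{eq:ent} and a union bound, $\Prob(\cE^{\mathsf c})\le C/n$ when $\Lambda$ is large enough.

The vector $e'$ is $C\sqrt n$-Lipschitz in $\sigma$. The vectors $\nabla L$, $G$ and $\tilde u$ have norm at most $C\sqrt n$ and are also $C\sqrt n$-Lipschitz in $\sigma$. So $\|M\|$ and all the quantities in \eqref{eq:good} are $Cn$-Lipschitz in $\sigma$. On $\cE$, we therefore have $\|M\|\le C\sqrt\omega\le\theta$, and \eqref{eq:good} with $2\theta$ in place of $\theta$, for every $\sigma\in\cI$. From now on we work on $\cE$ and fix $\sigma$.

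\emph{Step 2: regular points.} Call $u$ \emph{regular} if $\|u\|\le2n^K$ and $\|\nabla V(u)\|^2\le4K(w+2)$. Apply Lemma~\ref{lem:trans}(b) to $V$ and integrate over $e\sim\mathcal N(0,nI/(2K))$. This shows that the prior mean of $\exp\{n\|\nabla V\|^2/(4K)\}$ is at most $2^{p/2}$. Since $\Pi$ is at most $\mathrm{e}^{wn}$ times the prior,
\[
 \Pi(u\text{ is not regular})\le\mathrm{e}^{wn-n^2}+2^{p/2}\mathrm{e}^{-2n}\le C/n .
\]

By Jensen's inequality, the unit ball around any $u$ has prior mass at least $\kappa_p\mathrm{e}^{-V(u)-K}$. Hence $V(u)\to\infty$ as $\|u\|\to\infty$, and $\Phi$ has a global minimizer. Any such minimizer $\hat u$ satisfies $V(\hat u)\le\inf V+wn$, so $\|\nabla V(\hat u)\|^2\le2Kw$. By \eqref{eq:sup}, the unit ball around $\hat u$ has prior mass at least $\mathrm{e}^{-wn-K}n^{-Kp}/2$, which exceeds $\mathrm{e}^{-n^2}$ because $n$ is large. This ball must therefore meet $\{\|u\|\le n^K\}$, and $\hat u$ is regular.

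\emph{Step 3: approximation of $v$.} Let $u$ be regular and remote. Choose $s\in\mathcal S$ with $s<D(v)\le2s$. Since $\Lambda\ge2\theta^{-4}$, we have
\[
 r(g)\le\theta^2\sqrt s,\qquad\max\{1,B\}\le s_0\le\theta^4s .
\]
In particular $\|g\|\le\sqrt n\,r(g)\le n$, so $v\in\mathcal V_s$. By \eqref{eq:key} and \eqref{eq:lev},
\[
 \|G(v)\|\le C+Cr(g)+C\{r(g)\sqrt{2s}\}^{1/2}\le C\theta\sqrt s .
\]
Take $e\in\mathcal N_s$ as in Lemma~\ref{lem:cover}. By \eqref{eq:T3}, \eqref{eq:T2} and \eqref{eq:lev},
\[
 \|G(v)-G(e)-a(v-e)\|\le C|v-e|_4D(e)^{1/4}+C|v-e|_4^2+\|M\|\,\|v-e\|\le C\theta\sqrt s .
\]
The last two bounds and the first inequality in \eqref{eq:good} give
\begin{equation}\label{eq:approx}
 \|v-e'\|=\|a(v-e)+\E G(e)\|/a\le C\theta\sqrt s .
\end{equation}
For small $\theta$, the subadditivity of $\sqrt D$ then gives $D(e')\ge s/4$.

\emph{Step 4: the gain from translating by $e'$.} Suppose in addition that
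\begin{equation}\label{eq:alt1}
 |G(e')^T\nabla\Phi(u)|\le\theta s .
\end{equation}
Put $g'=u-e'=g+(v-e')=\tilde u+\nabla\Phi(u)/a+(v-e')$. By \eqref{eq:good}, \eqref{eq:approx} and \eqref{eq:alt1}, we have $|G(e')^Tg'|\le C\theta s$. Also,
\[
 \sum_i(z_i^Tg')^2d_i(e')\le2r(g)\sqrt{D(e')}+2\|v-e'\|^2\le C\theta s .
\]
Inequality \eqref{eq:T4} and the second inequality in \eqref{eq:good} now yield
\[
 L(u)-L(g')\ge L(e')-L(0)-C\theta s\ge c_0s/4-C\theta s .
\]
By \eqref{eq:V}, $V(u)-V(g')\ge-2B-K\|g'\|^2/n\ge-C\theta s$. We fix $\theta$ small enough to conclude that
\begin{equation}\label{eq:alt2}
 \Phi(u)-\Phi(u-e')\ge c_0s/8 .
\end{equation}

\emph{Step 5: conclusion.} For every regular remote point, there are thus $s\in\mathcal S$ and $e\in\mathcal N_s$ such that \eqref{eq:alt1} fails or \eqref{eq:alt2} holds. Neither is possible at a global minimizer of $\Phi$. For given $s$ and $e$, Lemma~\ref{lem:trans} bounds the posterior probabilities of these two events by $2\exp(-c\theta^2s)$ and $\exp(-c_0s/8)$. By \eqref{eq:ent}, their sum over $e$ and $s$ is at most $1/n$ when $\Lambda$ is large enough. Together with Step 2, this proves the lemma.
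\end{proof}

\begin{Lemma}\label{lem:near}
For every $A\ge1$, there is $c_A>0$ such that the following holds on $\cE$ when $\omega\le c_A$. If $r(g)\le A$ and $D(v)\le As_0$, then $\|v\|\le C\{\eta+r(g)\}$.
\end{Lemma}

\begin{proof}
By \eqref{eq:lev}, $\sum_i(z_i^Tv)^2d_i(v)^2\le\|v\|^2\sum_ih_id_i(v)^2\le2A\omega\|v\|^2$. Hence \eqref{eq:T2} gives
\[
 \|G(v)\|\ge(a-C\sqrt{A\omega})\|v\| .
\]
On the other hand, $\sum_i(z_i^Tg)^2d_i(v)^2\le|g|_4^2|v|_4^2\le A\sqrt\omega\,\|v\|^2$. By \eqref{eq:key} and \eqref{eq:V},
\[
 \|G(v)\|\le C\{\eta+r(g)\}+(K/n+C\sqrt A\,\omega^{1/4})\|v\| .
\]
The result follows by comparing the two bounds for small $\omega$.
\end{proof}

The last two lemmas use the notation introduced at the start of the proof of Theorem~\ref{thm:main}.

\begin{Lemma}\label{lem:gauss}
For every data set, $\sigma\in\cI$ and $m\in\re^p$, writing $\tau=\tau(m)$,
\[
 J(m)\le C(\tau+\eta),\qquad\TV(\Pi,Q_m)\ge c\min\{1,\tau\}\Big(\frac{\tau}{\tau+\eta}\Big)^4 .
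\]
\end{Lemma}

\begin{proof}
In this proof, expectations are over $u=m+\xi/\sqrt a$ only, and we omit the argument $m$. The Gaussian Poincar\'e inequality, applied to each coordinate of $R_m$, gives
\[
 J^2\le\|\bar R\|^2+a^{-1}\E\|\nabla^2\Phi(u)-aI\|_F^2\le C\tau^2+C\,\E\|\nabla^2\Phi(u)-\nabla^2\Phi(m)\|_F^2 .
\]
By \eqref{eq:T5} and \eqref{eq:V}, the last term is at most $C\eta^2$. This proves the first inequality.

For the second, assume $\tau>0$ and write $\mathrm d\Pi/\mathrm dQ_m=\mathrm{e}^{-F(\xi)}$. Then $\nabla F=R_m/\sqrt a$ and $\E\nabla^2F=S/a$. Let
\[
 T=\{\sqrt a\,\bar R^T\xi+a(\xi^TS\xi-\operatorname{tr}S)\}/\tau .
\]
We have $\E T=0$ and $\E T^4\le C$, and Gaussian integration by parts gives $\E(FT)=\tau$. Let $F'$ be an independent copy of $F(\xi)$. By the Poincar\'e inequality, $\E(F-F')^2\le CJ^2$. For a small constant $c'$, H\"older's inequality gives
\[
 \tau=\E\{(F-F')T\}\le\tau/2+CJ\,\Prob(|F-F'|>2c'\tau)^{1/4}.
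\]
Thus $\Prob(|F|>c'\tau)\ge c(\tau/J)^4$. We conclude by noting that
\[
 2\,\TV(\Pi,Q_m)=\E|\mathrm{e}^{-F}-1|\ge(1-\mathrm{e}^{-c'\tau})\,\Prob(|F|>c'\tau).\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:hess}
There is a constant $c_1>0$ such that the following holds when $\omega\le c$ and $\bar\sigma\in\cI$. With probability at least $c_1$, we have $\|S(\tilde u)\|_F\ge c_1\eta$ for all $\sigma\in\cI$ with $|\sigma-\bar\sigma|\le c_1$.
\end{Lemma}

\begin{proof}
By \eqref{eq:V}, the prior contributes at most $K\sqrt\omega\,\eta$ to $\|S(\tilde u)\|_F$. It is therefore enough to prove the statement for
\[
 S_\sigma=\sum_i\{\E_\xi\psi_\sigma'(\eps_i-t_i(\sigma))-a_\sigma\}z_iz_i^T,\qquad t_i(\sigma)=z_i^T(\tilde u_\sigma+\xi/\sqrt{a_\sigma}).
\]
Indices with $h_i=0$ do not contribute and are ignored.

\emph{Step 1: the scale $\bar\sigma$.} Let $\varphi_i(y)=\E_\xi\psi'(y-z_i^T\xi/\sqrt a)$. This is a Gaussian smoothing of a Lipschitz function, so $|\varphi_i-\psi'|\le C\sqrt{h_i}$ and $|\varphi_i''|\le C/\sqrt{h_i}$. Since the $\alpha_j$ are centred,
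\[
 \E\operatorname{tr}(S_{\bar\sigma}M)=\sum_{i,j}H_{ij}^2\,\E\Big\{\alpha_j\,\varphi_i\Big(\eps_i-\sum_lH_{il}\gamma_l\Big)\Big\}.
\]
For $j=i$, the expectation is at least $\E\alpha_i^2-C\sqrt{h_i}$. For $j\ne i$, expand $\varphi_i$ around $\eps_i-\sum_{l\ne j}H_{il}\gamma_l$, which is independent of $\eps_j$. The constant term has mean zero. So does the linear term, because $\alpha_j\gamma_j$ is an odd function of $\eps_j$. The remainder is bounded by $CH_{ij}^2/\sqrt{h_i}\le C\sqrt\omega\,h_j$. Summing over $i$ and $j$, we obtain
\[
 \E\operatorname{tr}(S_{\bar\sigma}M)\ge(c_0-C\sqrt\omega)\eta^2\ge c_0\eta^2/2 .
\]
By \eqref{eq:T5}, $\|S_{\bar\sigma}-M\|_F^2\le C\sum_ih_i\{(z_i^T\tilde u)^2+h_i\}\le C(\eta|\tilde u|_4^2+\eta^2)$, so $\|S_{\bar\sigma}\|_F\le CW$. H\"older's inequality and Lemma~\ref{lem:mom}(a) give, for every $\lambda>0$,
\[
 c_0\eta^2/2\le C\lambda\eta^2+C\eta^2\,\Prob(\|S_{\bar\sigma}\|_F>\lambda\eta)^{1/4}.
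\]
Hence $\Prob(\|S_{\bar\sigma}\|_F>c_2\eta)\ge c_2$ for some constant $c_2>0$.

\emph{Step 2: nearby scales.} Let $\delta$ be small and let $|\sigma-\bar\sigma|\le\delta$. From the form of $\varrho$, we have $|\psi_\sigma''(y)-\psi_{\bar\sigma}''(y)|\le C\delta$ unless $\big||y|-k\bar\sigma\big|\le k\delta$. Therefore $\psi_\sigma'(\eps_i-t_i(\sigma))-\psi_\sigma'(\eps_i)$ differs from its value at $\bar\sigma$ by at most
\[
 C|t_i(\sigma)-t_i(\bar\sigma)|+C|t_i(\bar\sigma)|(\delta+\mathbf 1_{A_i}),\qquad A_i=\big\{\big||\eps_i|-k\bar\sigma\big|\le k\delta+|t_i(\bar\sigma)|\big\}.
\]
By Lemma~\ref{lem:mom}(a), $\E\sup_\sigma|t_i(\sigma)-t_i(\bar\sigma)|^2\le C\delta^2h_i$ and $\E t_i(\bar\sigma)^4\le Ch_i^2$. The density $f_0$ is bounded outside any neighbourhood of $0$, so $\Prob(A_i)\le C\delta+C\omega/\delta^2\le C\delta$ when $\omega\le\delta^3$. Using \eqref{eq:contr}, the Cauchy--Schwarz inequality and the bound on $M_\sigma-M_{\bar\sigma}$ in Lemma~\ref{lem:mom}(a), we get
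\[
 \E\sup_{|\sigma-\bar\sigma|\le\delta}\|S_\sigma-S_{\bar\sigma}\|_F^2\le C\sqrt\delta\,\eta^2 .
\]
For a small enough constant $\delta$, Markov's inequality shows that $\sup_{|\sigma-\bar\sigma|\le\delta}\|S_\sigma-S_{\bar\sigma}\|_F$ exceeds $c_2\eta/2$ with probability at most $c_2/2$. Combining this with Step 1 proves the lemma.
\end{proof}

\end{document}
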